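# The Largest Pairwise LCM Governs the Long-Run Regret of Learning an Aggregation Period

Claude

*Autonomous unpublished manuscript*

***Abstract*—EdgeC3 uses a bandit algorithm to choose the number of local updates between model aggregations, and competes with the best fixed period. Under time-varying data and prices, however, the penalty of a round also depends on when the round starts. We study this learning problem without the long-term budget queue, allowing arbitrary bounded penalties that are fixed in advance and depend on the time and on the current round. Let $S$ be any set of at least two candidate periods, $n$ its largest element, and $L$ the largest least common multiple of two of its elements. For horizons $T\ge L^3$, we prove that the minimax regret is $\sqrt{LT}$ up to a factor $n^{o(1)}$. Up to that factor, the whole set is therefore no harder than its worst pair. For EdgeC3's set $\{1,\dots,n\}$, we obtain the rate $\min\{T,n\sqrt T\}$ up to $n^{o(1)}$ at every horizon. The upper bounds come from an algorithm that moves between periods on many timescales, which we analyze with the large sieve.**

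## I. Introduction

A distributed training system must decide how often to aggregate its local models. Frequent aggregation is expensive, while rare aggregation lets the models drift apart. The EdgeC3 framework of Lin et al. [1] learns this decision online. It treats each period in $\{1,\dots,\tau_{max}\}$ as an arm of the UCB algorithm. Its stated regret against the best fixed period is $O(\sqrt{K\log K}+\varsigma T)$ over $K$ rounds and $T$ timesteps. The first term pays for learning the period, and the second comes from the budget controller. We ask how small the learning term can be.

Periods differ from ordinary arms. The penalty in [1] contains the age of the current round and a running maximum over that round, and the synchronization price changes with time. Two rounds of equal length can thus have different costs because they start at different times. To pay what period $i$ pays, a controller may have to aggregate exactly at the multiples of $i$. It can then move to period $j$ for free only at a common multiple of $i$ and $j$.

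This creates two difficulties. 1) All periods up to $n=\tau_{max}$ align only once in $e^{(1+o(1))n}$ steps. 2) Moving at other times acts as a switching cost, and bandits with switching costs have regret of order $T^{2/3}$ up to logarithms [2].

We show that the relevant quantity is the largest *pairwise* least common multiple $L$. For the model of Section III, which has bounded oblivious penalties and no budget queue, we make three **technical contributions**.

First, every controller has regret $\Omega(\sqrt{LT}/\log n)$ when $T\ge L^3$. For large $n$ and $T\ge n^4$, the two periods $n-1$ and $n$ already force regret $\Omega(n\sqrt T/\log n)$. This holds even when the penalty is a known synchronization price plus an error that grows with the age of the round. Two ordinary arms, pulled once every $n$ steps, would cost only $O(\sqrt{nT})$.

Second, we give an algorithm with regret $n^{o(1)}\sqrt{LT}$ for every candidate set and every $T\ge L^2$. The usual square-root factor in the number of arms is absent.

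Third, for the full set $\{1,\dots,n\}$ with $n\ge3$, the minimax regret is $\min\{T,n\sqrt T\}$ up to $n^{o(1)}$ for every $T$.

## II. Related Work

Three lines of research are closest to this paper.

**Aggregation control.** Wang et al. [3] adapt the aggregation frequency using a convergence bound, and EdgeC3 [1] learns it from feedback. The standard UCB guarantee assumes a stationary value for each arm, so it does not cover penalties that depend on the start of the round.

**Bandits with switching costs.** Batching gives regret of order $T^{2/3}$ against adversaries with bounded memory [4]. The same exponent is attainable in adversarial deterministic Markov decision processes [5]. It is optimal for switching costs [2], and Gan [6] recently determined the logarithmic factor. In our problem, running Exp3 [7] on blocks of length $\mathrm{lcm}(1,\dots,n)$ gives $\sqrt T$ regret, but with a coefficient exponential in $n$. We reduce that coefficient to the nearly optimal $n^{1+o(1)}$. Our lower bounds use the multi-scale random walk of Dekel et al. [2] and the testing argument of [7].

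**Bandits with restricted movement.** Koren et al. [8] control movement on a tree by resampling at geometrically spaced frequencies. Our nested exploration pattern is similar in spirit. Chakraborty et al. [9], [10] study bandits on time-varying graphs under random-graph or mixing assumptions. Our graph is determined by divisibility, so its mixing has to be proved. For this we combine the Metropolis rule [11] with the large sieve [12].

## III. System Model

We write $[n]=\{1,\dots,n\}$. The letters $c,C,n_0$ denote positive absolute constants, whose values may change between occurrences.

### A. Rounds and penalties

There are $T$ steps, and *time* $s$ is the instant between steps $s$ and $s+1$. A *round* $(s,\tau)$ starts at time $s$ and covers steps $s+1,\dots,s+\tau$. The controller starts at time $0$ and commits to a length $\tau\in[n]$ whenever a round begins.

Before play, an adversary fixes a penalty $p_t(s,\tau)\in[0,1]$ for every round and every step $t$ in it. At step $t\le T$, the controller pays and observes only the penalty of its current round.

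After rescaling, this covers the penalty of [1], when bounded, plus a fixed multiple of its amortized costs, under any offloading rule without memory across rounds. It omits the virtual queue through which [1] couples different rounds. Our results concern this class of penalties rather than the particular formula in [1].

### B. Benchmark

Let $S\subseteq[n]$ contain $m\ge2$ periods, with $\max S=n$. *Following period $i$* means playing the rounds $(0,i),(i,i),(2i,i),\dots$. Let $p_t(i)$ be the resulting penalty at step $t$.

The regret is the controller's expected total penalty minus $\min_{i\in S}\sum_{t\le T}p_t(i)$. Its minimax value over randomized controllers is $R(S,T)$. We set
$$l_{ij}=\mathrm{lcm}(i,j),\qquad L=\max_{i\ne j\in S}l_{ij},\qquad \Lambda=1+\ln n .$$
Let $\Delta$ be the largest number of divisors of an integer in $[L]$. Since $n\le L\le n^2$, the divisor bound [13] gives $\Delta=n^{o(1)}$.

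Every $i\in S$ divides one of the at most $L/n$ multiples of $n$ in $[L]$. Hence
$$nm\le\Delta L. \tag{1}$$

## IV. Problem Analysis

### A. Lower Bound on Regret

The following lemma adapts the argument of [2]. Suppose we are given:

- base penalties $b_t(s,\tau)\in[0,4/5]$ and a label in $\{1,2\}$ for each round;
- $Z$ disjoint intervals in $[T]$, called *zones*, each of length at most $\ell$ and of total length at least $T/5$;
- periods $i_1,i_2\in S$ such that the round of $i_\chi$ has label $\chi$ at every zone step.

For a play of the controller, let $N$ count the label changes between consecutive steps of the same zone.

**Lemma 1.** *Let $g,h\ge0$. Suppose the base cost of every play exceeds that of each of $i_1,i_2$ by at least $gN-h$. Put $D=\lfloor\log_2\ell\rfloor+1$ and $\epsilon=1/(64D\sqrt Z)$. Then*
$$R(S,T)\ge\min\{gZ,\ \epsilon T/140\}-h .$$

*Proof.* In each zone, number the steps from $1$ and draw an independent walk
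$$W_0=0,\qquad W_t=W_{\rho(t)}+\zeta_t .$$
Here $\rho(t)$ is $t$ minus the largest power of two dividing $t$, and the $\zeta_t$ are independent centered Gaussians of variance $1/(256D)$. By [2, Lemma 2], each $W_t$ is a sum of at most $D$ increments, and for each $u$ at most $D$ steps satisfy $\rho(t)<u\le t$. In particular, $\Pr(|W_t|>1/4)\le1/16$.

Draw $\chi\in\{1,2\}$ uniformly. Outside the zones let $p=b$. Inside them let
$$p_t(s,\tau)=b_t(s,\tau)+\tfrac15\,\mathrm{clip}_{[0,1]}\big(\tfrac12+W_t-\epsilon\mathbf 1\{(s,\tau)\text{ has label }\chi\}\big). \tag{2}$$
It suffices to bound the expected regret of a deterministic controller against $i_\chi$. The second term of (2) is never smaller for the controller than for $i_\chi$. So if $\mathbb EN\ge Z$, the regret is at least $gZ-h$.

Otherwise $\mathbb E[N\mid\chi=1]\le2Z$. Reveal to the controller the unclipped value $Y_t=W_t-\epsilon\mathbf 1\{\text{its label at }t\text{ is }\chi\}$, with $Y_0=0$ in each zone. Given the past and $\chi$, the difference $Y_t-Y_{\rho(t)}$ is Gaussian with variance $1/(256D)$.

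Its two possible means differ by at most $2\epsilon$. They coincide unless $\rho(t)=0$ or the labels at $t$ and $\rho(t)$ differ, which happens for at most $D(N+Z)$ steps. By the chain rule, the relative entropy from $\chi=1$ to $\chi=2$ is at most $512\epsilon^2D^2\cdot3Z<1/2$.

By Pinsker's inequality, the label at each zone step differs from $\chi$ with probability at least $1/4$. Such a step costs an extra $\epsilon/5$ unless $|W_t|>1/4$. The regret is therefore at least
$$\frac\epsilon5\Big(\frac14-\frac1{16}\Big)\frac T5-h\ge\frac{\epsilon T}{140}-h.\qquad\blacksquare$$

**Theorem 1.** *(Lower bounds.)*

*(a) For every $S$ and $T\ge L^3$, we have $R(S,T)\ge c\sqrt{LT}/\Lambda$.*

*(b) If $n\ge n_0$, $T\ge n^4$ and $\{n-1,n\}\subseteq S$, then $R(S,T)\ge cn\sqrt T/\Lambda$. This holds even for penalties of the form*
$$p_t(s,\tau)=\tfrac15\big(a_t(t-s)+\min\{\psi_s/\tau,3\}\big),$$
*where each $a_t$ is nondecreasing and the prices $\psi_s$ are known in advance.*

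*(c) For $n\ge3$ and every $T$, we have $R([n],T)\ge c\min\{T,n\sqrt T\}$.*

*Proof.* (a) Choose distinct $i_1,i_2\in S$ with least common multiple $L$. Give their rounds base penalty $0$, and give all other rounds base penalty $4/5$. Label the rounds of $i_1$ by $1$ and all others by $2$. The zones are the $Z=\lfloor T/L\rfloor$ complete blocks of length $L$.

No common multiple of $i_1$ and $i_2$ lies strictly inside a block. Each label change in a zone is therefore adjacent to a step of base cost $4/5$, and Lemma 1 applies with $g=2/5$ and $h=0$. Finally, $gZ\ge T/(5L)\ge\sqrt{LT}/5$ and $\epsilon T\ge c\sqrt{LT}/\Lambda$.

(b) Let $G_1=n\mathbb Z$, $G_2=(n-1)\mathbb Z$ and $G=G_1\cup G_2$. Set
$$\psi_s=\frac{n-1}2+n\mathbf 1\{s\notin G\},\qquad 5b_t(s,\tau)=\frac{t-1-s}n+\min\{\psi_s/\tau,3\}.$$
Define the *excess* of a round as $\sum_t5b_t(s,\tau)-\tau(n-1)/n$. If $\psi_s/\tau>3$, the excess is at least $2\tau$. Otherwise it equals
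$$\frac{(n-\tau)(n-1-\tau)}{2n}+n\mathbf 1\{s\notin G\}.$$
It is thus nonnegative, and it vanishes on the rounds of periods $n$ and $n-1$.

Call a round *clean* if $s\in G$ and $\tau\ge31n/32$, and *dirty* otherwise. For $n\ge64$, a dirty round has excess at least $\tau/4096$. If a play has $O$ dirty steps, its base cost exceeds that of either period by at least $cO-2n$. The term $2n$ accounts for rounds cut off at $T$.

The zones are the middle thirds of the $Z=\lfloor T/(n(n-1))\rfloor$ complete blocks of length $n(n-1)$. We have $jn\equiv j\pmod{n-1}$ and $j(n-1)\equiv-j\pmod n$. So for large $n$, every point of one grid within $3n$ of a zone is at distance at least $n/4$ from the other grid. Label each round by the grid nearer to its start, breaking ties in favor of $G_1$.

We claim that a label change at a time $t$ in a zone requires at least $n/16$ dirty steps among the preceding $n$. Otherwise, the last clean round ending by time $t$ ends at some time $t'>t-n/16$. This round starts in one grid and ends within $n/32$ of a point of the same grid. Every time in $[t',t]$ is then within $3n/32<n/8$ of that point. The rounds on both sides of $t$ thus have the same label, a contradiction.

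Near a zone, the nearer grid changes at most six times in any $n$ consecutive times. Each dirty step is therefore counted by at most seven label changes, so $O\ge nN/112$.

Lemma 1 now applies with $g=cn$ and $h=2n$. Since $T\ge n^4$, we have $gZ\ge cn\sqrt T$. Also $\epsilon T\ge cn\sqrt T/\Lambda$, and $h$ is negligible for large $n$. Finally, $Z\ge n^2$ gives $\epsilon\le1/n$. The age term in (2) therefore remains nondecreasing after the clipped term is added.

(c) Draw $\chi$ uniformly from the $k=\lceil n/2\rceil\ge2$ integers in $(n/2,n]$, and put $\epsilon=\min\{1,n/\sqrt T\}/16$. Give each round an independent Bernoulli penalty, shared by all its steps, with mean $1/2-\epsilon\mathbf 1\{\tau=\chi\}$.

At most $2T/n+1$ rounds longer than $n/2$ are started. Averaged over $\chi$, the relative entropy from the instance with all means $1/2$ is thus at most $4\epsilon^2(2T/n+1)/k\le1/8$. By Pinsker's inequality, the expected fraction of steps spent in rounds of length $\chi$ is at most $1/k+1/4\le3/4$. The regret is at least $\epsilon T/4$. $\blacksquare$

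### B. Algorithmic Challenges

Matching Theorem 1 raises three challenges.

*1) Many periods:* Holding each period for $L$ steps gives an $m$-armed bandit with $T/L$ trials, whose regret scale is $\sqrt{mLT}$. To remove $m$, the controller must sample many periods in the time that one pair needs to align.

*2) Repeated visits:* Frequent moves are not enough, because the controller may keep returning to the same few periods. Returns must be rare at every time lag.

*3) Clustered opportunities:* Common multiples occur unevenly. We can control them only on average over long intervals, during which the exploration distribution must stay fixed.

## V. Two-timescale Online Algorithm Design

At the finer timescale, we move between periods while preserving a positive probability vector $y$ on $S$. At the longer timescale, we update the distribution by exponential weights.

### A. Finer-timescale control: moving between periods

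A *mixer* for $y$ on the window $[s,s+w)$ is a randomized rule that takes the period followed at step $s$ to a period followed at step $s+w$. It uses no feedback, and its transition matrix $Q$ satisfies $yQ=y$. We measure it by two quantities.

- It has *overhead* $o$ if, started from $y$, its expected penalty is at most $\sum_{t=s+1}^{s+w}\langle y,p_t\rangle+o$.
- It has *return bound* $\sigma$ if $\mathrm{tr}(QP)\le\sigma$ for every stochastic matrix $P$ with $yP=y$.

We first show that common multiples are well spread on average. For an integer $v\in[L]$ and $i\ne j$, put $\omega=v/L$ and
$$M_{ij}(s)=\frac{l_{ij}}L\,\#\{\text{multiples of }l_{ij}\text{ in }[s,s+v)\}.$$
Then $0\le M_{ij}\le2$, and its mean over a full period in $s$ is $\omega$.

**Lemma 2.** *Fix $i\in S$ and real numbers $a_j$. Averaging $s$ over any interval of at least $L^{3/2}$ integers,*
$$\operatorname{avg}_s\Big(\sum_{j\ne i}a_j(M_{ij}(s)-\omega)\Big)^2\le2\Delta^2\omega\sum_{j\ne i}a_j^2 .$$

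*Proof.* First let $s$ be uniform modulo the least common multiple of all of $S$. Let $N_a$ count the multiples of $a$ in $[s,s+v)$, and let $g=\gcd(l_{ij},l_{ik})$. Given $s\bmod g$, the residues of $s$ modulo $l_{ij}$ and $l_{ik}$ are independent. Both $M_{ij}$ and $M_{ik}$ have conditional mean $(g/L)N_g$. Hence
$$0\le\mathrm{Cov}(M_{ij},M_{ik})=(g/L)^2\,\mathrm{Var}\,N_g\le(g/L)^2(v/g)=\omega g/L .$$

For a fixed $g$, at most $\Delta L/g$ periods $k$ satisfy $g\mid l_{ik}$, because each divides a multiple of $g$ in $[L]$. Summing over the divisors $g$ of $l_{ij}$, every row of the covariance matrix has sum at most $\Delta^2\omega$. The full-period mean square is therefore at most $\Delta^2\omega\sum_j a_j^2$.

The large sieve [12] states that if the frequencies $\alpha_r$ are $\delta$-separated modulo $1$, then over any $N$ consecutive integers $s$,
$$\sum_s\Big|\sum_r z_r\exp(2\pi\sqrt{-1}\,\alpha_rs)\Big|^2\le(N+\delta^{-1})\sum_r|z_r|^2 .$$
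The frequencies of our sum have denominators $l_{ij}$. Two distinct ones differ by at least $1/\mathrm{lcm}(i,j,k)$ for some $j,k$. Since $\mathrm{lcm}(i,j,k)^2$ divides $l_{ij}l_{ik}l_{jk}$, we may take $\delta=L^{-3/2}$. Parseval's identity completes the proof. $\blacksquare$

**Lemma 3.** *For every $y$, $s$ and $w\le2L$, there is a mixer on $[s,s+w)$ that switches only at common multiples and has zero overhead. Its return bound, averaged over any interval of at least $L^{3/2}$ values of $s$, is at most $C\Delta^2\Lambda^5L/w$.*

*Proof.* Let $J=\lceil8\Lambda^2\rceil$. If $w<J$, stay on the current period, which has return bound $m\le JL/w$. Otherwise, use $J$ consecutive subwindows of length $v=\lfloor w/J\rfloor$, and do not move in the remainder.

*Construction.* Rank the periods by nonincreasing $y_i$, and let $r_i\in[m]$ be the rank of $i$. In one subwindow, define
$$e_{ij}=\frac{M_{ij}}{\omega\max\{r_i,r_j\}},\qquad U_i=\sum_{j\ne i}e_{ij},\qquad U_i'=\sum_{j:\,r_j<r_i}e_{ij}.$$
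Call $i$ *overloaded* if $U_i>2\Lambda$. If neither $i$ nor $j$ is overloaded, move from $i$ to $j$ with the Metropolis probability
$$Q(i,j)=\frac{e_{ij}}{2\Lambda}\min\{1,y_j/y_i\}.$$
The move takes place at the first multiple of $l_{ij}$ in the subwindow. With the remaining probability, stay at $i$.

The flows $y_iQ(i,j)$ and $y_jQ(j,i)$ are equal and simultaneous. The law is therefore $y$ at every step, and the overhead is zero.

*Few periods are stuck.* The full-period mean of $U_i$ is at most $\Lambda$. That of $U_i'$ is at least $1/2$ when $r_i\ge2$. Also $\sum_j\max\{r_i,r_j\}^{-2}\le2/r_i$. By Lemma 2, the average squared deviations of the $U_i$ from these means sum to at most
$$V=4\Delta^2\Lambda/\omega,$$
and the same holds for the $U_i'$.

Call $i$ *stuck* if at least one of the following holds:

1. $r_i=1$;
2. $i$ is overloaded;
3. $r_i\ge2$ and $U_i'<3/8$;
4. $\sum_{j\text{ overloaded}}e_{ij}>1/8$.

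On average, at most $V$ periods satisfy condition 2, and at most $64V$ satisfy condition 3. For an overloaded $j$, the value $U_j$ is at most twice its squared deviation. So $\sum_{j\text{ overloaded}}U_j$ averages at most $2V$, and at most $16V$ periods satisfy condition 4 on average. The average number of stuck periods is thus at most $1+81V$. Any period that is not stuck is left with probability at least $1/(8\Lambda)$.

*Return bound.* For $i\ne j$ we have $Q(i,j)\le y_j/(\Lambda\omega r_iy_i)$. Hence every stochastic $P'$ with $yP'=y$ satisfies
$$\sum_{i\ne j}Q(i,j)P'(j,i)\le\sum_i\frac1{\Lambda\omega r_i}\le\frac1\omega. \tag{3}$$
Let $Q_1,\dots,Q_J$ be the matrices of the subwindows. Split each returning path according to its first move, and apply (3) with $P'=Q_{k+1}\cdots Q_JP$. This gives
$$\mathrm{tr}(Q_1\cdots Q_JP)\le\sum_i\prod_{k=1}^JQ_k(i,i)+\frac J\omega .$$
A period that is never stuck contributes at most $e^{-\Lambda}\le1/m$ to the sum. The right side does not depend on $P$, and its average is at most $1+J(1+81V)+J/\omega$. Since $\omega\ge w/(2JL)$, the claim follows. $\blacksquare$

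For short horizons we use a second mixer, which pays for its moves.

**Lemma 4.** *For every $y$, $s$, $w\ge2n$ and $\delta\in(0,1]$, there is a mixer on $[s,s+w)$ with return bound $1/\delta$ and overhead $2n\delta$.*

*Proof.* Let $s_i\in[s,s+n)$ be the next multiple of $i$. Partition $[0,1)$ into arcs of lengths $y_i$, ordered by $s_i$. Starting from period $i$, draw $z$ uniformly from its arc and $\theta$ uniformly from $[0,\delta]$. Let $j$ be the period whose arc contains $z+\theta\bmod1$.

Leave $i$ at time $s_i$ and play rounds of length one until joining $j$. Join at $s_j\ge s_i$ if $z+\theta<1$, and otherwise at the first multiple of $j$ in $[s+n,s+2n)$.

Rotation preserves $y$, and $Q(i,j)\le y_j/\delta$. Thus $\mathrm{tr}(QP)\le1/\delta$.

For a step $t\le s+2n$, let $F=\sum_{i:s_i<t}y_i$. If $z\ge F$, the controller still follows $i$. If $z+\theta<F$, it already follows $j$. Together these events give each period probability at most its weight in $y$. The remaining event has probability at most $\delta$. After step $s+2n$ the law is exactly $y$. $\blacksquare$

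We now combine mixers of different lengths. Let $w_k=2^{k+1}n$, and let $H\ge0$ be the least integer with $w_H\ge L$. Then $w_H\le2L$ and $H\le C\Lambda$.

The pattern $\Pi_0$ is an *observation window* of $2n$ steps, during which the controller keeps its period. Recursively, let
$$\Pi_{k+1}=(\Pi_k,\ \text{mixer of length }w_k,\ \Pi_k).$$
The pattern $\Pi_k$ has length $(1+k/2)w_k$ and contains $w_k$ observation steps.

Divide time into *slots* of length $B=(2+H/2)w_H\ge L$. A *tour* of a slot is defined as follows. Repeat the pattern $(\Pi_H,\text{ mixer of length }w_H)$ periodically, shift it uniformly at random modulo $B$, and restrict it to the slot. Skip any mixer cut by a slot boundary.

Each step is an observation step with probability $q=w_H/B=2/(H+4)$. Let $X_t$ be the period followed at an observation step $t$. If the tour starts from $y$, then
$$u(i)=\frac1{qy_i}\sum_{\text{observation steps }t}p_t(i)\mathbf 1\{X_t=i\} \tag{4}$$
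is an unbiased estimate of the total penalty of period $i$ in the slot.

Group the slots into *epochs* of length $A\ge2B$, where $A$ is a multiple of $B$. Let $\kappa\ge\max\{nm,w_H\}$. We call the mixers *$(\kappa,\phi)$-good* if, for every $y$ and $k\le H$:

- those of length $w_k$ have overhead at most $\phi w_k$;
- their return bounds average at most $\kappa/w_k$ over the starting times in each epoch.

**Lemma 5.** *Suppose the mixers are $(\kappa,\phi)$-good. For each slot $b$ of an epoch, let $u_b$ be the estimate (4) of a tour started from $y$. Then*
$$\sum_b\mathbb E\sum_iy_iu_b(i)^2\le(H+4)^2\kappa A .$$

*Proof.* Fix a slot and its shift. Since penalties are at most one,
$$q^2\,\mathbb E\sum_iy_iu(i)^2\le\sum_{t,t'}\sum_i\frac{\Pr(X_t=X_{t'}=i)}{y_i},$$
where $t,t'$ range over the observation steps. Pairs in the same observation window contribute at most $2nm\,w_H$ in total.

For any other pair, the inner sum is the trace of the product of the intervening mixers. By cyclicity of the trace, it is at most the return bound of any one of them. If both steps lie in one copy of $\Pi_H$, charge the pair to the middle mixer of the smallest pattern containing both. Otherwise they lie in consecutive copies, and we charge it to the mixer between those copies. A mixer of length $w_k$ is charged at most $2w_k^2$ ordered pairs.

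Over the random shift, a mixer of length $w_k$ starts at a given time with probability at most $q/w_k$. Summing over the epoch gives the bound
$$q^{-2}\Big(2nm\,qA+\sum_{k=0}^H2w_k^2\cdot\frac q{w_k}\cdot\frac{A\kappa}{w_k}\Big)\le(H+4)^2\kappa A.\qquad\blacksquare$$

### B. Longer-timescale control: updating the distribution

Algorithm 1 freezes the exploration distribution $y$ for an epoch, while updating the playing distribution $x_b$ after every slot. It caps the estimates so that the two remain comparable.

**Algorithm 1: Learning the aggregation period**

1. Set $\eta=1/(2A)$. Let $x_1$ be uniform on $S$, and draw the initial period from $x_1$.
2. For each slot $b=1,2,\dots$, do steps 3–7.
3. If $b$ begins an epoch, set $y=x_b$. In every slot, draw a fair bit $\xi_b$ and set $\hat\ell_b=0$.
4. Call $b$ *active* if it does not begin an epoch and $(\xi_{b-1},\xi_b)=(0,1)$. Otherwise call it a *transfer* slot.
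5. In a transfer slot, toss a coin with heads probability $1/3$. Draw a target from $y$ on heads and from $(3x_b-y)/2$ on tails. Switch at the slot's first common multiple of the current period and the target.
6. In an active slot, if the preceding coin was heads, run a tour and set $\hat\ell_b=12u_b$. Otherwise keep the current period.
7. With $a$ ranging over the earlier slots of the current epoch, set
$$\tilde\ell_b(i)=\min\Big\{\hat\ell_b(i),\ 2A-\sum_a\tilde\ell_a(i)\Big\},\qquad x_{b+1}(i)\propto x_b(i)e^{-\eta\tilde\ell_b(i)} .$$

The cap ensures $y/e\le x_b\le ey$. Step 5 is therefore well defined, and its target has law $x_b$. The required common multiple exists because $B\ge L$. Every active slot is preceded by a transfer slot of the same epoch.

### C. Theoretical analysis

**Lemma 6.** *With $(\kappa,\phi)$-good mixers, Algorithm 1 has regret at most*
$$2A\ln m+C\Lambda^2\kappa T/A+2\phi T .$$

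*Proof.* The claim is trivial if $A>T$. Otherwise, complete the last epoch with zero penalties, which at most doubles $T$. Let $\ell_b(i)\in[0,B]$ be the penalty of period $i$ in slot $b$. A primed sum omits the first slot of each epoch.

*Estimation.* Consider a slot $b$ that does not begin an epoch. The history through slot $b-2$ determines $y$ and $x_{b-1}$. Given that history, slot $b$ contains a tour with probability $1/12$, and the tour starts from $y$. Thus $\hat\ell_b$ has conditional mean $\ell_b$. Moreover, $\hat\ell_b\ne0$ implies $x_b=x_{b-1}$. Therefore
$$\mathbb E\langle x_b,\hat\ell_b\rangle=\mathbb E\langle x_{b-1},\ell_b\rangle. \tag{5}$$
By Lemma 5, in each epoch,
$$\sum_b\mathbb E\langle y,\hat\ell_b^2\rangle\le V_0:=12(H+4)^2\kappa A .$$

*Capping.* Within one epoch, let $E_i=\sum_b'(\hat\ell_b(i)-\ell_b(i))$. The even terms and the odd terms each form a martingale difference sequence, so $\mathbb E\sum_iy_iE_i^2\le2V_0$. The cap removes at most $(E_i-A)_+\le E_i^2/(4A)$ from period $i$. Since $x_b\le ey$, each epoch satisfies
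$$\sum_b\mathbb E\langle x_b,\hat\ell_b-\tilde\ell_b\rangle\le e\eta V_0. \tag{6}$$

*Exponential weights.* For nonnegative losses and every $i\in S$, the standard inequality [7] is
$$\sum_b\langle x_b,\tilde\ell_b\rangle\le\sum_b\tilde\ell_b(i)+\frac{\ln m}\eta+\frac\eta2\sum_b\langle x_b,\tilde\ell_b^2\rangle .$$
There are at most $2T/A$ epochs, and $\tilde\ell_b\le\hat\ell_b$. Combining this inequality with (5) and (6) gives
$$\mathbb E{\sum_b}'\langle x_{b-1},\ell_b\rangle\le\sum_b\ell_b(i)+2A\ln m+C\Lambda^2\kappa T/A. \tag{7}$$

*Actual cost.* Fix a slot $b$ that does not begin an epoch. Condition on all the bits $\xi$ and on the history before the last transfer slot preceding $b$. This fixes $x_{b-1}$. The period $I$ followed on entering slot $b$ has law $x_{b-1}$. Indeed, it was drawn from that law, and an intervening active slot preserves both components of the mixture in step 5.

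If $b$ is active, its expected cost is at most $\langle x_{b-1},\ell_b\rangle+\phi B$.

If $b$ is a transfer slot, couple its target with a draw $I'\sim x_{b-1}$ independent of $I$. Given the past, the two can be made to differ with probability $\mathrm{TV}(x_{b-1},x_b)$. The pair $(I,I')$ is exchangeable, and the switching time is symmetric in the pair. With target $I'$, every step would therefore have law $x_{b-1}$. The expected cost is thus at most
$$\langle x_{b-1},\ell_b\rangle+B\,\mathbb E\,\mathrm{TV}(x_{b-1},x_b).$$

Finally, $x_{b+1}(i)\ge x_b(i)(1-\eta\tilde\ell_b(i))$. Hence $\mathrm{TV}(x_b,x_{b+1})\le\eta\langle x_b,\hat\ell_b\rangle$, whose unconditional mean is at most $\eta B$ by (5). These terms and the first slots of the epochs add at most $3BT/A\le C\Lambda\kappa T/A$. The overhead adds at most $2\phi T$. Together with (7), this proves the lemma. $\blacksquare$

**Theorem 2.** *(Minimax regret of learning a period.)*

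*(a) For every $S$ and $T\ge L^2$, a controller using only lengths in $S$ has regret at most $C\Delta\Lambda^5\sqrt{LT}$. Consequently, for $T\ge L^3$,*
$$c\Lambda^{-1}\sqrt{LT}\ \le\ R(S,T)\ \le\ C\Delta\Lambda^5\sqrt{LT}.$$

*(b) For $S=[n]$, $n\ge3$ and every $T$,*
$$c\min\{T,n\sqrt T\}\ \le\ R([n],T)\ \le\ C\Delta\Lambda^5\min\{T,n\sqrt T\}.$$
*When $T\le n^4$, the factor $\Delta\Lambda^5$ can be replaced by $\Lambda^2$.*

*Proof.* The lower bounds are in Theorem 1. For the upper bounds, let $A$ be the least multiple of $B$ that is at least $\max\{2B,\Lambda\sqrt{\kappa T}\}$. Since $B\le C\Lambda L$, Lemma 6 bounds the regret with $(\kappa,\phi)$-good mixers by
$$C\Lambda^2\big(\sqrt{\kappa T}+L\big)+2\phi T. \tag{8}$$

(a) Take $\kappa=C\Delta^2\Lambda^5L$, which is at least $\max\{nm,w_H\}$ by (1). As $T\ge L^2$, we have $A\ge L^{3/2}$. The mixers of Lemma 3 are thus $(\kappa,0)$-good, and (8) gives the claim.

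(b) For $T\le n^2$, the regret is at most $T$. For $T>n^4$, apply (a) with $L=n(n-1)$. In between, take $\kappa=2n^2$ and use Lemma 4 with $\delta=w_k/\kappa$. These mixers are $(\kappa,1/n)$-good. Both $L$ and $T/n$ are at most $n\sqrt T$ in this range, so (8) is at most $C\Lambda^2n\sqrt T$. $\blacksquare$

## VI. Examples

Table I applies Theorem 2 to several candidate sets. In the last two rows, $n$ is a power of two.

TABLE I: Minimax regret for $T\ge L^3$, up to a factor $n^{o(1)}$.

| Candidate periods | $L$ | Regret |
|---|---|---|
| $1,\dots,n$ | $n(n-1)$ | $n\sqrt T$ |
| $n-1,\ n$ | $n(n-1)$ | $n\sqrt T$ |
| $1,2,4,\dots,n$ | $n$ | $\sqrt{nT}$ |
| Integers in $[n]$ with odd part at most $k$ | at most $kn$ | at most $\sqrt{knT}$ |

Narrowing the candidates to the two largest periods improves the long-run regret by at most a factor $n^{o(1)}$. Restricting them to periods with small odd parts improves it polynomially, although the benchmark is then the best period in that smaller set.

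## VII. Concluding Remarks and Future Work

For bounded oblivious penalties that depend on the current round, the largest pairwise least common multiple determines the regret of learning an aggregation period, up to $n^{o(1)}$, once $T\ge L^3$. For the candidate set of EdgeC3, the rate in this model is $\min\{T,\tau_{max}\sqrt T\}$ up to $\tau_{max}^{o(1)}$ at every horizon.

Three questions remain open here: whether the divisor factor $\Delta$ can be replaced by a power of $\log n$, what the rate is for general $S$ when $T<L^3$, and how these bounds interact with a long-term budget.

## References

[1] S. Lin, X. Zhang, Y. Li, C. Joe-Wong, J. Duan, and X. Chen, "EdgeC3: Online management for edge-cloud collaborative continuous learning," in *IEEE SECON*, 2023.

[2] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *STOC*, 2014. arXiv:1310.2997.

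[3] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, pp. 1205–1221, 2019.

[4] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *ICML*, 2012.

[5] O. Dekel and E. Hazan, "Better rates for any adversarial deterministic MDP," in *ICML*, 2013.

[6] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

[7] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[8] T. Koren, R. Livni, and Y. Mansour, "Bandits with movement costs and adaptive pricing," in *COLT*, 2017.

[9] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen, "Flickering multi-armed bandits," arXiv:2602.17315, 2026.

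[10] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen, "Learning from local walks on dynamic graphs with bandit feedback," arXiv:2607.10571, 2026.

[11] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, "Equation of state calculations by fast computing machines," *J. Chem. Phys.*, vol. 21, pp. 1087–1092, 1953.

[12] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, no. 4, pp. 547–567, 1978.

[13] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., ch. XVIII. Oxford University Press, 2008.
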